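# Iterated-Logarithm Rates for Slowly Varying Markov Sources Under Maximal Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how far ahead an encoder must see in order to benefit from an error tolerance. The source is a stationary, irreducible, finite Markov chain whose jump probabilities are proportional to a small parameter $\delta$, and a fixed function of it must be reproduced within a fixed tolerance. We determine the optimal rate up to $O(\delta)$, that is, up to a constant per jump, uniformly over all look-aheads from causal coding to block coding. The answer is a finite sum of iterated logarithms whose coefficients are found by repeatedly pruning the characteristic hypergraph. For a birth-death process with tolerance $\epsilon\ge1/2$ less than half its range, the block rate is $\Theta(\delta)$, while the causal rate is of order $\delta$ times the $(\lfloor\epsilon\rfloor+1)$-fold logarithm of $1/\delta$. For random walks on a ring, we also find the causal information rate exactly, and we evaluate it at large tolerance for the symmetric nearest-neighbor walk.

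## I. Introduction

Queue lengths, counters, and other monitored quantities are often sampled much more frequently than they change. If a change occurs with probability about $\delta$ per sample, a lossless description spends about $\ln(1/\delta)$ nats on the time of each change and only a constant on the new value. An error tolerance can remove the timing cost: when one output is acceptable both before and after a change, the decoder need not know exactly when it happened.

Basu, Seo, and Varshney [1] model such a tolerance by the *maximal distortion*. Their encoder describes a hyperedge, a set of source symbols for which a single output is acceptable. For Markov sources it collects a block of symbols before choosing hyperedges, and they illustrate this with a birth-death process [1, Sec. VI]. Such an encoder sees a jump coming and can move to a suitable hyperedge in advance. We ask what rate is possible when it sees only $d$ symbols ahead.

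Consider the birth-death process with $d=0$. At tolerance $1/2$, an output covers the present state and only one of its neighbors, so some jumps must be reported at once, at cost $\ln(1/\delta)$. At tolerance $1$ both neighbors are covered, and a report can wait for $s/\delta$ samples. It then costs $\ln(1/s)$, but with probability about $s$ a second jump forces an immediate report. The minimum of $\ln(1/s)+s\ln(1/\delta)$ is about $\ln\ln(1/\delta)$. This suggests that each unit of tolerance takes one more logarithm. We prove this and find the general law.

- For every fixed finite irreducible chain, function, and tolerance, the rate is determined up to $O(\delta)$ for small $\delta$, uniformly in $d\in\{0,1,\ldots,\infty\}$. The converse allows randomized encoders, and the matching scheme is deterministic.
- For the birth-death process, all coefficients are given in closed form.
- For random walks on a ring, the least mutual information rate at $d=0$ has a single-letter formula.
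- For the symmetric nearest-neighbor walk on a large enough ring, that rate is asymptotic to $\pi^2\delta/(\epsilon-\ln^*(1/\delta))^2$ as $\epsilon-\ln^*(1/\delta)\to\infty$, uniformly in $\delta\le1/16$. Here $\ln^*u$ is the number of logarithms needed to bring $u$ down to at most $1$.

### A. Related Literature

Compression under a hard tolerance goes back to Posner and Rodemich [2], and its hypergraph form for functions is developed in [1], [3]. For Markov sources, Tasnádi and Vrana [4] identify the graph entropy rate as the optimal block rate under pairwise constraints. Explicit rate-distortion functions with memory are rare. For the binary symmetric chain, Gray [5] solved the small-distortion regime, and bounds beyond it appear in [6]–[8]. We borrow from [6], [7] the device of conditioning on regularly spaced samples.

Causal reproduction was formulated through entropy by Neuhoff and Gilbert [9] and through mutual information by Gorbunov and Pinsker [10]. Zero-delay and limited look-ahead problems have been characterized by dynamic programs over beliefs [11], [12]. The causal information rate of the binary symmetric chain under Hamming distortion is known [13], and our ring formula has the same form. The telescoping step in Lem. 3 is standard in causal converses; see, e.g., [14].

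Gallager [15] showed that describing arrival times within a permitted delay has a logarithmic cost per arrival. Jump processes under an integrated error are studied in [16]. Iterated logarithms also occur in communication complexity, where each additional round takes one more logarithm [17]. To our knowledge, they have not been identified in the coding of Markov sources.

### B. Organization

Sec. II gives the model and the pruning procedure. Sec. III states the main theorem and its consequences, and Sec. IV proves it. Sec. V treats walks on a ring, and Sec. VI concludes.

## II. Formulation and Definition

### A. Problem Formulation

Rates and code lengths are in nats. Let $q(x,y)\ge0$ be irreducible jump rates on a finite set $\mathcal X$, with $q(x,x)=0$ and $\bar q=\max_x\sum_yq(x,y)$. The source $X=(X_0,X_1,\ldots)$ is the stationary Markov chain with
$$P(x,y)=\delta q(x,y),\qquad y\ne x.$$
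Its stationary distribution $p$ does not depend on $\delta$. A *jump* occurs at time $t$ if $X_t\ne X_{t-1}$.

Let $f$ map $\mathcal X$ to a metric space. A *reproduction with look-ahead $d$* is a sequence
$$Z_t=g_t(X_0^{t+d},\Omega),\qquad 1\le t\le n,$$
where $\Omega$ is independent of $X$ and each $Z_t$ is almost surely within distance $\epsilon$ of $f(X_t)$. Define
$$\underline R_d[\epsilon]=\liminf_{n\to\infty}\frac1n\inf I(X;Z_1^n),\qquad \overline R_d[\epsilon]=\limsup_{n\to\infty}\frac1n\inf H(Z_1^n).$$
The first infimum is over all such reproductions. The second is over deterministic ones, which do not use $\Omega$. Clearly $\underline R_d\le\overline R_d$.

For $d=0$ these are the criteria of [10] and [9], respectively. As in [9], look-ahead restricts how the reproduction is formed, and the delay of its subsequent lossless coding is not counted. The quantity $\underline R_\infty[\epsilon]$ is the block rate $R[\epsilon]$ of [1].

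Allowing a vanishing expected fraction $\eta$ of violations, as in [1], changes neither rate. The encoder can replace each violating output by $f(X_t)$, at an extra rate of at most $h_2(\eta)+\eta\ln|\mathcal X|$, where $h_2$ is the binary entropy.

### B. Definitions

Following [1], a *hyperedge* is a set $w\subseteq\mathcal X$ such that $f(w)$ lies in a closed ball of radius $\epsilon$. Let $\Gamma$ be the set of maximal hyperedges. We assume $\mathcal X\notin\Gamma$, since otherwise the rates are zero.

An output can be mapped to a member of $\Gamma$ containing all symbols for which it is acceptable. Conversely, a hyperedge can be mapped to the center of its ball. By data processing, we may therefore replace $Z_t$ by a hyperedge $W_t$ with $X_t\in W_t\in\Gamma$.

**Definition 1.** A jump $x\to y$ is *hard* if no hyperedge contains both $x$ and $y$. Let
$$\kappa_0=\sum_{x\to y\text{ hard}}p(x)q(x,y).$$

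**Definition 2 (Pruning).** Start with the lists $\mathcal A_0(x)=\{w\in\Gamma:x\in w\}$, and put $e_0=F_0=0$. In round $j\ge1$, compute the *exit rates* and their minima,
$$e_j(x,w)=\sum_{y:\,w\notin\mathcal A_{j-1}(y)}q(x,y),\qquad F_j(x)=\min_{w\in\mathcal A_{j-1}(x)}e_j(x,w).$$
Let $\mathcal A_j(x)$ be the set of minimizers, and let
$$\kappa_j=\sum_xp(x)\big(F_j(x)-F_{j-1}(x)\big).$$
Let $J\ge1$ be the first round in which no list changes.

The lists shrink and remain nonempty, so $J\le|\mathcal X||\Gamma|$. Exit rates can only grow, so $\kappa_j\ge0$.

**Example 1.** Take the birth-death process on $\{1,2,3\}$ with birth rate $\lambda$, death rate $\mu>\lambda$, $f(x)=x$, and $\epsilon=1/2$. Then $\Gamma=\{\{1,2\},\{2,3\}\}$. In round 1, state 2 has exit rates $\lambda$ and $\mu$ and keeps $\{1,2\}$, giving $\kappa_1=\lambda p(2)$. In round 2, the only hyperedge of state 3 is no longer on the list of state 2, giving $\kappa_2=\mu p(3)$. No list changes in that round, so $J=2$.

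## III. Coding with Limited Look-ahead

### A. The Optimal Rate

Put
$$b=\min\{d+1,\lfloor1/\delta\rfloor\},\qquad \tau=\delta b,$$
$$L_1=\max\{1,\ln(1/\tau)\},\qquad L_{j+1}=\max\{1,\ln L_j\}.$$
Thus $\tau$ measures the look-ahead on the time scale of the jumps.

**Theorem 1.** There are $\delta_0,C>0$, depending only on $q$ and $\Gamma$, such that for all $\delta\le\delta_0$ and all $d\in\{0,1,\ldots,\infty\}$, both $\underline R_d[\epsilon]$ and $\overline R_d[\epsilon]$ are within $C\delta$ of
$$\delta\Big(\kappa_0\ln b+\sum_{j=1}^J\kappa_jL_j\Big).\tag{1}$$

The proof is in Sec. IV. The leading order has a geometric description. Let $B_j(x)$ be the set of states reachable from $x$ in at most $j$ jumps, and write $\ln^{(k)}$ for the $k$-fold logarithm.

**Corollary 1.** Let $k$ be the least $j$ for which some $B_j(x)$ is not a hyperedge. As $\delta\to0$:

1. For fixed finite $d$, both rates are asymptotic to $\kappa_k\,\delta\ln^{(k)}(1/\delta)$, and $\kappa_k>0$.
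2. The block rate is $R[\epsilon]=\kappa_0\,\delta\ln(1/\delta)+O(\delta)$. If no jump is hard, then $R[\epsilon]=\Theta(\delta)$.

*Proof.* Suppose that $\mathcal A_{j-1}(x)=\{w\in\Gamma:w\supseteq B_{j-1}(x)\}$ for all $x$, as holds for $j=1$. A member $w$ of this list has $e_j(x,w)=0$ exactly when $w\supseteq B_j(x)$. By induction,
$$F_j\equiv0,\qquad\mathcal A_j(x)=\{w\in\Gamma:w\supseteq B_j(x)\}\qquad(j<k),\tag{2}$$
and $F_k\not\equiv0$. All claims now follow from Thm. 1, except the lower bound of order $\delta$.

For that bound, sample the source every $b=\lfloor1/\delta\rfloor$ steps. The matrix $P^b$ converges to the time-one transition matrix of the continuous-time chain with rates $q$, whose entries are positive. Given the even-numbered samples, the odd-numbered ones are thus independent, and each takes every value with probability at least some $c>0$. Every hyperedge omits a state. Hence each odd-numbered sample has conditional mutual information at least $-\ln(1-c)$ with its hyperedge. By conditional independence, the sum of these terms is at most $I(X;W_1^n)$. ∎

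Thus the leading coefficient for block coding depends only on pairs of symbols, while the causal rate depends on which neighborhoods fit in a hyperedge.

For comparison, the scheme in [1, Sec. VI] describes every $b$th symbol losslessly. That step alone costs $H(X_b|X_0)/b=\Theta(\delta L_1)$ as $\tau\to0$. When $k\ge2$, the optimal rate at the same look-ahead is only $\Theta(\delta L_k)$.

### B. The Birth-death Process

Let $\mathcal X=\{1,\ldots,N\}$, $q(i,i+1)=\lambda>0$, $q(i+1,i)=\mu>0$, and $f(x)=x\in\mathbb R$. The maximal hyperedges are the windows of $m=\lfloor2\epsilon\rfloor+1$ consecutive states.

**Corollary 2.** Suppose $2\le m<N$ and let $k=\lfloor\epsilon\rfloor+1$. For small $\delta$, uniformly in $d$, both rates equal $\delta(\Psi+O(1))$, where
$$\Psi=\begin{cases}\displaystyle 2\lambda\sum_{i=k}^{N-k}p(i)\cdot L_k,&m\text{ odd},\\[3mm]\displaystyle\min\{\lambda,\mu\}\sum_{i=k+1}^{N-k}p(i)\cdot\big(L_k+\mathbf 1_{\{\lambda\ne\mu\}}L_{k+1}\big),&m\text{ even}.\end{cases}$$

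*Proof.* No jump is hard, and (2) describes the first $k-1$ rounds.

If $m=2k-1$, each list then contains one window. States $i$ and $i+1$ have different windows exactly when $k\le i\le N-k$. The identity $p(i)\lambda=p(i+1)\mu$ gives $\kappa_k$, and pruning stops.

If $m=2k$, each state $x$ with $k+1\le x\le N-k$ has two windows, starting at $x-k$ and $x-k+1$. Their exit rates in round $k$ are $\lambda$ and $\mu$. Every other state has one window, with exit rate zero. This gives $\kappa_k$, and pruning stops if $\lambda=\mu$.

If $\lambda<\mu$, the lower window is kept. States $i$ and $i+1$ then have different windows exactly when $k+1\le i\le N-k$. Hence $\sum_xp(x)F_{k+1}(x)=2\kappa_k$, so $\kappa_{k+1}=\kappa_k$, and pruning stops. The case $\mu<\lambda$ follows by reflection. ∎

**Example 2.** The birth-death example of [1] has $\epsilon=1/2$. For $N\ge3$ its block rate is $\Theta(\delta)$, while its causal rate is
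$$\delta\min\{\lambda,\mu\}\big(1-p(1)-p(N)\big)\Big(\ln\frac1\delta+\mathbf 1_{\{\lambda\ne\mu\}}\ln\ln\frac1\delta\Big)+O(\delta).$$

## IV. Proof of the Rate Formula

In this section, $c$ and $C$ denote positive constants that depend only on $q$ and $\Gamma$ and may change between occurrences. The same holds for constants in $O(\cdot)$. We fix a sufficiently small $\tau^*<1/2$ with $\bar q\tau^*\le1/2$, and take $\delta\le\delta_0=\tau^*/2$. If $\tau\le\tau^*$, then $b=d+1$.

### A. Ranks and Outlines

The *rank* $r(x,w)$ is the least $j$ with $w\notin\mathcal A_j(x)$, or $J$ if $w$ is never removed. Rank zero means $x\notin w$. For $\tau\le\tau^*$, associate time scales with the ranks:
$$\tau_0=\tau,\qquad\tau_r=1/L_r\quad(0<r<J),\qquad\tau_J=1.$$
For small $\tau^*$ these scales increase with $r$, and $\ln(1/\tau_r)=L_{r+1}$ for $r<J$.

Our encoder will replace a hyperedge of rank $r$ within $\tau_r/\delta$ samples. The resulting cost of holding $w$ in state $x$, and its target value, are
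$$\gamma(x,w)=\sum_yq(x,y)\ln\frac1{\tau_{r(y,w)}},\qquad\gamma^*(x)=\sum_{j=1}^J\big(F_j(x)-F_{j-1}(x)\big)L_j.$$
Write $\Sigma=\sum_xp(x)\gamma^*(x)=\sum_{j=1}^J\kappa_jL_j$.

**Lemma 1.** Let $\tau\le\tau^*$ and $r=r(x,w)$. The difference $\gamma(x,w)-\gamma^*(x)$ is zero if $r=J$, lies in $[c/\tau_r,\,C/\tau_r]$ if $0<r<J$, and is $O(L_1)$ if $r=0$.

*Proof.* The exit rate $e_j(x,w)$ sums $q(x,y)$ over the $y$ with $r(y,w)<j$. Hence
$$\gamma(x,w)=\sum_{j=1}^J\big(e_j(x,w)-e_{j-1}(x,w)\big)L_j.$$
If $r=J$, then $e_j(x,w)=F_j(x)$ for every $j\le J$. If $0<r<J$, equality holds for $j<r$, while $e_r(x,w)>F_r(x)$. The difference is then
$$\big(e_r(x,w)-F_r(x)\big)L_r+O(L_{r+1}),$$
which has the stated size when $\tau^*$ is small. The case $r=0$ is immediate. ∎

Next, divide time into *blocks* $(ib,(i+1)b]$. If a block contains at least two jumps, split it into halves whose lengths differ by at most one. Continue recursively until every piece contains at most one jump. The *outline* of the block consists of this splitting tree and the states at the endpoints of the pieces.

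The outline and the times of the hard jumps suffice to choose valid hyperedges for the block. On a piece without a hard jump, use one hyperedge containing both endpoint states. On a piece with a hard jump, switch hyperedges at the jump.

**Lemma 2.** Let $\tau\le1$ and $Y_i=X_{ib}$.

1. The expected number of splits in a block is $O(\tau^2)$.
2. Every reproduction of length $n\ge Kb$, whatever its look-ahead, satisfies
$$I(X;W_1^n\mid Y_0^K)\ge K\tau(\kappa_0\ln b-C).$$

The proof is in App. A.

### B. Converse

The information about the samples $Y_i$ is bounded by an expression of the form in [1, Thm. 3], with the *next sample* acting as side information.

**Lemma 3.** For a stationary Markov source, a reproduction of length $n\ge Kb$ with look-ahead $b-1$ satisfies
$$I(Y_0^K;W_1^n)\ge\sum_{i=1}^KI(Y_i;W_{(i-1)b+1}\mid Y_{i+1}),$$
and $W_{(i-1)b+1}-Y_i-Y_{i+1}$ is a Markov chain.

*Proof.* Let $G_i=W_1^{(i-1)b+1}$ for $i\ge1$, and let $G_0$ be empty. Since $G_i$ is a function of $(X_0^{ib},\Omega)$, we have $G_i-Y_i-Y_{i+1}$. Therefore
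$$\begin{aligned}I(Y_0^K;W_1^n)&\ge\sum_{i=1}^KI(Y_i;G_i\mid G_{i-1})=\sum_{i=1}^K\big[I(Y_i;G_i)-I(Y_i;G_{i-1})\big]\\&\ge\sum_{i=1}^K\big[I(Y_i;G_i)-I(Y_{i+1};G_i)\big]=\sum_{i=1}^KI(Y_i;G_i\mid Y_{i+1}).\end{aligned}$$
Now keep only the last entry of each $G_i$. ∎

**Lemma 4.** Let $\tau\le\tau^*$ and $(Y,Y')\sim(X_0,X_b)$. If $W\in\Gamma$ satisfies $W-Y-Y'$ and $\mathbb P[Y\notin W]\le\bar q\tau$, then
$$I(Y;W\mid Y')\ge\tau(\Sigma-C).$$

*Proof.* Let $\alpha_x$ be the law of $W$ given $Y=x$, and let $\beta_y$ be its law given $Y'=y$. Counting paths with exactly one jump gives $P^b(x,y)\ge\tau(1-\bar q\tau)q(x,y)$. Hence
$$I(Y;W\mid Y')=\sum_{x,y}p(x)P^b(x,y)D(\alpha_x\|\beta_y)\ge\tau(1-\bar q\tau)\Lambda,\tag{3}$$
where $\Lambda=\sum_{x,y}p(x)q(x,y)D(\alpha_x\|\beta_y)$.

Define
$$u=\max_{x,w}\frac{\alpha_x(w)}{\tau_{r(x,w)}}.$$
By stationarity, $\mathbb P[Y\ne y\mid Y'=y]=1-P^b(y,y)\le\bar q\tau$. Thus
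$$\beta_y(w)\le\alpha_y(w)+\bar q\tau\le(u+\bar q+1)\,\tau_{r(y,w)}.$$
Together with $H(\alpha_x)\le\ln|\Gamma|$, this gives
$$\Lambda\ge\sum_{x,w}p(x)\alpha_x(w)\gamma(x,w)-\bar q\ln(u+\bar q+1)-C.\tag{4}$$

We compare the sum in (4) with $\Sigma$ using Lem. 1.

- Pairs of rank $J$ contribute nothing to the difference, and they have $\alpha_x(w)/\tau_J\le1$.
- Pairs of rank zero have $\alpha_x(w)/\tau_0\le C$ by hypothesis. They contribute at least $-C\tau L_1\ge-C$.
- Every other pair contributes at least $c\,\alpha_x(w)/\tau_{r(x,w)}$.

Whichever pair attains $u$, the sum is therefore at least $\Sigma+cu-C$. The function $cu-\bar q\ln(u+\bar q+1)$ is bounded below on $u\ge0$, so $\Lambda\ge\Sigma-C$. The claim follows from (3), because $\tau\Sigma=O(1)$. ∎

The hyperedge $W_{(i-1)b+1}$ contains $Y_i$ unless there is a jump in the $i$th block. So Lem. 4 applies to each term in Lem. 3. Take $K=\lfloor n/b\rfloor$ and write
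$$I(X;W_1^n)=I(Y_0^K;W_1^n)+I(X;W_1^n\mid Y_0^K).$$
With Lem. 2, we obtain for $\tau\le\tau^*$
$$\underline R_d[\epsilon]\ge\delta(\kappa_0\ln b+\Sigma-C).\tag{5}$$

### C. Hypergraph-based Coding Scheme

Let $\tau\le\tau^*$. For $0\le r\le J$, let $b_r$ be $b$ times a power of two, chosen so that $\tau_r/2<\delta b_r\le\tau_r$. Then $b_0=b$, and $b_r$ divides $b_{r+1}$. Fix $w^*(x)\in\mathcal A_J(x)$ for each state.

The encoder keeps a current hyperedge $V_t$, with $V_0=w^*(X_0)$ and
$$V_t=\begin{cases}w^*(X_t)&\text{if }b_{r(X_t,V_{t-1})}\text{ divides }t,\\V_{t-1}&\text{otherwise.}\end{cases}\tag{6}$$
Call the first case a *refresh*. A refresh produces rank $J$, and the rank stays $J$ until the next jump.

If the source stays in $V_s$ throughout a block $(s,s+b]$, the output on that block is $V_s$. Otherwise the block is *repaired*: its output is chosen from its outline and its hard jump times. This reproduction is deterministic, never violates the tolerance, and has look-ahead $b-1=d$.

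*Time spent at each rank.* Let $r<J$, and let $s\le t$ be the latest multiple of $b_r$. By (6), $r(X_s,V_s)>r$. The rank can equal $r$ at time $t$ only if there is a jump in $(s,t]$. Hence $\mathbb P[r(X_t,V_t)=r]\le\bar q\tau_r$, and Lem. 1 gives
$$\mathbb E\,\gamma(X_t,V_t)\le\Sigma+C\qquad\text{for all }t.\tag{7}$$

*Description of the output.* Divide time into frames of length $b_J$. Every frame boundary is a refresh. A prefix code for the output on a frame lists the initial state, the following records, and an end marker.

(a) For each repaired block, record its position, outline, hard jump times, and final value of $V$. The position costs $\ln(1/\tau_0)+O(1)$. Charge this to the first jump in the block that leaves the current hyperedge. That jump, at a time $t'$, has $r(X_{t'},V_{t'-1})=0$.

(b) For each refresh at a time $t$ strictly inside the frame and not at the end of a repaired block, record $r=r(X_t,V_{t-1})$, $t$, and $V_t$. Here $0<r<J$. Since $b_r$ divides $t$, the record costs $\ln(1/\tau_r)+O(1)$. Charge it to the latest jump, at a time $t'\le t$. This jump lies in the frame, and no refresh occurs in $[t',t)$, since otherwise the rank would be $J$. Thus $r(X_{t'},V_{t'-1})=r$.

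No jump is charged twice. Charges in (a) lie in distinct blocks and have rank zero, while charges in (b) have positive rank and are made by the first refresh at or after the jump.

Since $V_{t-1}$ is a function of $X_0^{t-1}$, the expected charge at time $t$ is at most
$$\delta\big(\mathbb E\,\gamma(X_{t-1},V_{t-1})+C\big)\le\delta(\Sigma+C),$$
where we used (7).

An outline costs $O(1)$ plus $O(1)$ per split. Every repaired block contains a jump, so by Lem. 2 outlines cost $O(\delta)$ per sample. Hard jump times cost at most $\kappa_0\delta(\ln b+C)$ per sample. Initial states and end markers cost $O(1/b_J)=O(\delta)$ per sample. Entropy is at most expected code length, so
$$\overline R_d[\epsilon]\le\delta(\kappa_0\ln b+\Sigma+C).\tag{8}$$

*Proof of Theorem 1.* For $\tau\le\tau^*$, combine (5) and (8). For $\tau>\tau^*$, which includes $d=\infty$, expression (1) equals $\kappa_0\delta\ln(1/\delta)+O(\delta)$. The lower bound then follows from Lem. 2 alone. The upper bound follows from (8) with the smaller block length $\lfloor\tau^*/\delta\rfloor\ge\tau^*/(2\delta)$. ∎

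## V. Random Walks on a Ring

The constant in Thm. 1 depends on the tolerance. To let the tolerance grow, we turn to a source for which Lem. 3 is exact.

Let $X_0$ be uniform on $\mathbb Z_N$, and let $X_t=X_{t-1}+\xi_t$ with i.i.d. steps distributed as $\xi$. Take $f(x)=x$ on the circle $\mathbb R/N\mathbb Z$ with arc distance. If $m=\lfloor2\epsilon\rfloor+1<N$, the maximal hyperedges are the translates of $\{1,\ldots,m\}$. For a distribution $\nu$ on $\{1,\ldots,m\}$, let $E\sim\nu$ be independent of $\xi$, and define
$$\Phi(\nu)=I(\xi;E+\xi)=H(E+\xi)-H(E).$$

**Theorem 2.** For every step distribution and every $m<N$,
$$\underline R_0[\epsilon]=\min_{\substack{W-X_0-X_1\\X_0\in W\in\Gamma}}I(X_0;W\mid X_1)=\min_\nu\Phi(\nu).$$

*Proof.* Lem. 3 with $b=1$ shows that the first expression is at least the second. Moreover,
$$I(X_0;W\mid X_1)=H(X_1|W)-H(X_0|W)$$
is an average of values of $\Phi$, so the second is at least the third.

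For the reverse inequality, fix $\nu$. We causally construct $A_t$ such that $E_t=X_t-A_t$ has law $\nu$ and is independent of $A_0^t$. The output is $W_t=A_t+\{1,\ldots,m\}$. Draw $E_0\sim\nu$ independently of $X$. Since $X_0$ is uniform, $A_0=X_0-E_0$ is independent of $E_0$.

At time $t$, the encoder knows $U_t=X_t-A_{t-1}=E_{t-1}+\xi_t$, which is independent of $A_0^{t-1}$. With fresh randomness, it draws $(E_t,\xi_t')$ from the law of $(E,\xi)$ given $E+\xi=U_t$, and sets $A_t=A_{t-1}+\xi'_t$. The pair $(E_t,\xi_t')$ is distributed as $(E,\xi)$ and is independent of $A_0^{t-1}$, so the induction continues. Finally,
$$I(X;A_t\mid A_0^{t-1})=H(\xi'_t)-H(\xi'_t\mid U_t)=\Phi(\nu),$$
and hence $I(X;W_1^n)\le\ln N+n\Phi(\nu)$. ∎

The next result shows where the sequence of iterated logarithms ends. About $\ln^*(1/\delta)$ states at each end of a hyperedge serve only to delay reports, and the remaining width sets the rate.

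**Theorem 3.** Let $\xi$ equal $+1$ and $-1$ with probability $\delta\le1/16$ each, and $0$ otherwise. Suppose $N\ge m+2$ and $M=m-2\ln^*(1/\delta)\ge1$. Then, with an absolute constant $C$,
$$4\delta\sin^2\frac{\pi}{M+11}\le\underline R_0[\epsilon]\le\frac{4\pi^2\delta}{M^2}\Big(1+\frac CM\Big).$$

The proof is in App. B.

## VI. Conclusion

For slowly varying finite Markov sources, pruning the characteristic hypergraph determines the rate at every look-ahead up to a constant per jump. Without hard jumps, block coding needs only a constant per jump. A causal encoder always needs more, and for the birth-death process each unit of tolerance replaces that cost, in order of magnitude, by its logarithm.

We have not determined the constant per jump, even for the block rate in Example 2. Also, Thms. 2 and 3 concern the mutual information rate, and the best deterministic causal code at large tolerance remains to be found.

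## Appendix A: Proof of Lemma 2

Consider all intervals that can occur in the splitting tree of a block. One at depth $k$ has length $\lfloor b2^{-k}\rfloor$ or $\lceil b2^{-k}\rceil$, so
$$b2^{-k-1}\le|I|\le b2^{-k}+1.$$
Let $n_I$ be the number of jumps in $I$. Jumps occur at two specified times with probability at most $(\bar q\delta)^2$. Intervals of equal depth are disjoint, so
$$\mathbb E\sum_In_I(n_I-1)\le(\bar q\delta)^2\sum_{k\ge0}b\cdot b2^{-k}=2\bar q^2\tau^2.\tag{9}$$
An interval is split only if $n_I\ge2$. The sum in (9) therefore bounds the number of splits, which proves the first claim. It also bounds the sum, over all jumps, of the depth of the piece containing the jump.

Let $S$ collect the outlines of the first $K$ blocks, and let $T$ collect their hard jump times. The outlines determine $Y_0^K$. On a piece with a hard jump $x\to y$, the jump time is the first $t$ with $y\in W_t$. Thus $(S,W_1^n)$ determines $T$, and
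$$I(X;W_1^n\mid Y_0^K)\ge I(X;W_1^n\mid S)\ge H(T\mid S).$$

Conditioning on $S$ fixes the endpoint states of each piece and requires at most one jump in it, with no further constraint. The jump times in different pieces are therefore conditionally independent. In a piece $I$ with a jump $x\to y$, position $i$ has probability proportional to $P(x,x)^{i-1}P(y,y)^{|I|-i}$. These weights differ by a factor of at most $(1-\bar q\delta)^{-b}\le e^{2\bar q}$. At depth $k$, the jump time consequently has entropy at least
$$\ln|I|-2\bar q\ge\ln b-(k+1)\ln2-2\bar q.$$
A block contains $\kappa_0\tau$ hard jumps on average. Summing over them and using (9) gives $H(T\mid S)\ge K\tau(\kappa_0\ln b-C)$. ∎

## Appendix B: Proof of Theorem 3

By Thm. 2, it suffices to bound $\min_\nu\Phi(\nu)$. Since $N\ge m+2$, we may work on the integers.

Both bounds use the squared-sine profile, familiar as the minimizer of Fisher information on an interval [18]. For an integer $\ell\ge1$, let $\theta=\pi/(\ell+1)$, $g_i=\sin^2(i\theta)$, and $u_i=g_1/g_i$ for $1\le i\le\ell$. For $2\le i\le\ell-1$, the addition formulas give
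$$\ln\frac{g_i^2}{g_{i-1}g_{i+1}}=-2\ln(1-u_i),\qquad\frac{g_{i-1}+g_{i+1}}{g_i}-2=2u_i-4g_1.\tag{10}$$
In this range $g_1\le u_i\le1/2$. Also $\sum_iu_i=O(1)$, because $u_i=O(\min\{i,\ell+1-i\}^{-2})$.

Let $T_0=1$ and $T_{j+1}=e^{T_j}$. Then $h=\ln^*(1/\delta)$ is the least index with $T_h\ge1/\delta$.

*Upper bound.* Suppose $\nu$ is positive on the window, with end masses $\nu_-$ and $\nu_+$. Define a measure $\rho$ that equals $\nu$ on the window and has masses $\delta\nu_-$ and $\delta\nu_+$ at the two adjacent outside points. The inequality $H(E+\xi)\le-\mathbb E\ln\rho(E+\xi)+\sum_i\rho_i-1$ gives
$$\frac{\Phi(\nu)}\delta\le\sum_i(\nu_{i+1}-\nu_i)\ln\frac{\nu_{i+1}}{\nu_i}+(\nu_-+\nu_+)\Big(1+\ln\frac1\delta\Big),\tag{11}$$
where the sum is over adjacent pairs in the window.

Take $\ell=M$. Extend $g$ by $g_{1-j}=g_1/(T_1\cdots T_j)$ for $1\le j\le h$, and symmetrically on the right. It now occupies $m$ sites. We evaluate the right side of (11), which is homogeneous, at $g$.

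The $j$th pair in a tail contributes at most $g_1T_{j-1}/(T_1\cdots T_{j-1})$, and these terms sum to $O(g_1)$. Each end term is at most $g_1(1+T_{h-1})/T_h\le g_1$. For the pairs in $\{1,\ldots,\ell\}$, summation by parts has nonpositive boundary terms. By (10), these pairs contribute at most
$$\sum_{i=2}^{\ell-1}-2g_i\ln(1-u_i)\le\sum_{i=2}^{\ell-1}2g_1(1+u_i)\le(2M+C)g_1.$$
Now normalize, using $\sum_ig_i\ge(M+1)/2$ and $g_1\le\pi^2/(M+1)^2$.

*Lower bound.* Assign a number $a_i\in[4\delta,1/(4\delta)]$ to every pair $(i,i+1)$ that meets the window. For $y$ in the window, put
$$\sigma(-1|y)=\delta a_y,\qquad\sigma(+1|y)=\delta/a_{y-1},\qquad\sigma(0|y)=1-\delta a_y-\delta/a_{y-1}.$$
At each of the two adjacent outside points only one step is possible, and we give it the weight specified by the same formula. Each $\sigma(\cdot|y)$ has total mass at most one, so
$$\Phi(\nu)\ge\mathbb E\ln\frac{\sigma(\xi\mid E+\xi)}{P_\xi(\xi)}.$$
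With $\Delta_i=a_i+1/a_{i-1}-2$, the conditional expectation given $E=i$ is
$$\delta\ln\frac{a_{i-1}}{a_i}+(1-2\delta)\ln\Big(1-\frac{\delta\Delta_i}{1-2\delta}\Big).$$
Here $\delta\Delta_i/(1-2\delta)\le1/2$. Since $\ln(1-z)\ge-z-z^2$ for $z\le1/2$, every $\nu$ satisfies
$$\Phi(\nu)\ge\delta\min_i\psi_i,\qquad\psi_i=\ln\frac{a_{i-1}}{a_i}-\Delta_i-2\delta\Delta_i^2.\tag{12}$$

To choose the $a_i$, let $S_0=4$ and $S_{j+1}=e^{4S_j}$. Let $h'$ be the largest index with $S_{h'}\le1/(4\delta)$. Induction gives $T_j\le S_j\le T_{j+3}/8$, so $h-4\le h'<h$.

Take $\ell=m-2h'+2$, and index the window by $2-h',\ldots,\ell-1+h'$. For $1\le i\le\ell-1$, set $a_i=g_{i+1}/g_i$, which lies in $[1/4,4]$. For $1\le j\le h'$, set $a_{1-j}=S_j$ and $a_{\ell-1+j}=1/S_j$.

For $2\le i\le\ell-1$, (10) gives $\Delta_i=2u_i-4g_1$, so $|\Delta_i|\le2u_i$. Hence
$$\psi_i\ge(2u_i+u_i^2)-(2u_i-4g_1)-8\delta u_i^2\ge4g_1.$$
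For $i=2-j$ with $1\le j\le h'$, we have $a_i\le S_{j-1}$ and $|\Delta_i|\le S_{j-1}\le1/(4\delta)$. Hence
$$\psi_i\ge4S_{j-1}-\ln S_{j-1}-\tfrac32S_{j-1}\ge4\ge4g_1.$$
The right tail is symmetric. By (12), $\Phi(\nu)\ge4\delta\sin^2(\pi/(\ell+1))$. The bound follows because $2\le\ell+1\le M+11$. ∎

## References

[1] S. Basu, D. Seo, and L. R. Varshney, "Hypergraph-based source codes for function computation under maximal distortion," arXiv:2204.02586, 2022.

[2] E. C. Posner and E. R. Rodemich, "Epsilon entropy and data compression," *Ann. Math. Statist.*, vol. 42, 1971.

[3] S. Basu, D. Seo, and L. R. Varshney, "Functional epsilon entropy," in *Proc. Data Compression Conf.*, 2020.

[4] T. Tasnádi and P. Vrana, "Asymptotic equipartition property for a Markov source having ambiguous alphabet," arXiv:2207.13789, 2022.

[5] R. M. Gray, "Information rates of autoregressive processes," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

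[6] T. Berger, "Explicit bounds to R(D) for a binary symmetric Markov source," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

[7] S. Jalali and T. Weissman, "New bounds on the rate-distortion function of a binary Markov source," in *Proc. IEEE ISIT*, 2007.

[8] B. Krishnamachari, "A block hierarchy for rate-distortion and dispersion of binary Markov sources," arXiv:2603.07435, 2026.

[9] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[10] A. K. Gorbunov and M. S. Pinsker, "Nonanticipatory and prognostic epsilon entropies and message generation rates," *Probl. Inf. Transm.*, vol. 9, 1973.

[11] H. Asnani and T. Weissman, "Real-time coding with limited lookahead," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[12] T. Linder and S. Yüksel, "On optimal zero-delay coding of vector Markov sources," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[13] P. A. Stavrou, C. K. Kourtellaris, and C. D. Charalambous, "Information nonanticipative rate distortion function and its applications," arXiv preprint, 2014.

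[14] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[15] R. G. Gallager, "Basic limits on protocol information in data communication networks," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[16] F. Aurzada, S. Dereich, M. Scheutzow, and C. Vormoor, "High resolution quantization and entropy coding of jump processes," arXiv:0712.0964, 2007.

[17] M. Sağlam and G. Tardos, "On the communication complexity of sparse set disjointness and exists-equal problems," in *Proc. IEEE FOCS*, 2013.

[18] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, 1981.
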